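# On the Cost of Clipping in Learning with Augmented Class via Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

LACForest [Xu et al., 2025] searches unlabeled data for a class that is absent from the labeled data. Its splitting criterion, the augmented Gini impurity, clips the estimated proportion of this class at zero. We show that the clipping can essentially square the number of labeled examples needed.

We consider one known class and a rare augmented class of proportion $\theta$. The augmented class is described by a conjunction of constantly many binary features, and the other features are weak. Trees examine all features and use a minimum node fraction of order $\theta$. We construct such a problem on which LACForest misses almost the whole augmented class with probability close to one. This happens at every labeled sample size from order $\theta^{-2}\ln(1/\theta)$ up to order $\theta^{-4}$, even with the exact $\theta$ and arbitrarily many unlabeled instances. If $\theta$ is underestimated by a large constant times $\theta^2$, the failure persists at all larger sample sizes. Both thresholds are tight up to constants, given enough unlabeled data and one continuous feature.

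Without clipping, $O(\theta^{-2}\ln(d/\theta))$ labeled examples suffice to isolate the class in dimension $d$. In high dimension, no criterion based on the sample counts of the two children does better.

## 1 Introduction

A deployed classifier may meet a class for which it has seen no labels. Learning with augmented class [Da et al., 2014] addresses this situation with unlabeled data from the testing distribution. A new class is often rare when it first appears, so it matters how the amount of data needed to find it grows as its proportion $\theta$ decreases.

One line of work estimates the testing risk by subtracting a labeled average from an unlabeled one [du Plessis et al., 2014; Zhang et al., 2020; Shu et al., 2023]. Such a difference can be negative, and a common remedy is to clip it at zero [Kiryo et al., 2017]. Xu et al. [2025] use a clipped difference in their *augmented Gini impurity*, and build the LACForest approach on it. For a fixed node holding a constant fraction of the data, they prove that the impurity estimates the optimal squared loss at rate $n^{-1/2}$, where $n$ is the smaller sample size.

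A tree, however, acts on differences of impurities. A split that moves toward a class of proportion $\theta$ may reduce the loss by only about $\theta^2$, so an error bound of $n^{-1/2}$ certifies the split only when $n$ is of order $\theta^{-4}$. One might expect this to be a weakness of the analysis, since first-order errors cancel in the ordinary Gini reduction. We show that it is a property of the algorithm.

Our results concern one known class, a rare augmented class described by a short conjunction, weak remaining features, and trees that examine all features. For a minimum node fraction of order $\theta$, they are as follows.

- We construct a distribution on which LACForest misses almost all of the augmented class at sample sizes up to order $\theta^{-4}$. An underestimate of $\theta$ by order $\theta^2$ causes the same failure with unlimited data. The result covers every non-negative correction of the Gini impurity.
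- We prove that both thresholds are tight up to constants for isolating the augmented class. They are also tight for the final classifier when unlabeled data are plentiful and one feature is continuous.
- We show that removing the clipping from the splitting step lowers the requirement to $O(\theta^{-2}\ln(d/\theta))$ labeled examples, and tolerates underestimates of order $\theta$. In high dimension, this sample size is optimal among all criteria based on the counts in the two children.

Section 2 describes the algorithm and the model. Section 3 gives the lower bound, Section 4 gives the upper bounds and their optimality, and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

Let $P$ and $A$ be the distributions of the known and the augmented class on $\mathbb R^d$. The testing distribution is
$$Q=(1-\theta)P+\theta A .$$
We observe $n$ labeled instances from $P$ and $n_u\ge n$ unlabeled instances from $Q$, all independent. Their empirical measures are $\hat P$ and $\hat Q$. The algorithm also receives a number $\hat\theta$, which equals $\theta$ if the proportion is known. Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

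For a node $C$, the mass $\theta A(C)$ of the augmented class is estimated by
$$U(C)=\hat Q(C)-(1-\hat\theta)\hat P(C).$$

**Definition 1** [Xu et al., 2025]. The *score* of a node $C$ is $\vartheta_C=U(C)_+/\hat Q(C)$. With one known class, its *augmented Gini impurity* is $2\vartheta_C(1-\vartheta_C)$.

Maximizing the impurity reduction over splits $C=C_1\cup C_2$ is equivalent to maximizing the *clipped gain*
$$\Gamma^+=\Psi^+(C)-\Psi^+(C_1)-\Psi^+(C_2),\qquad \Psi^+=U_+-U_+^2/\hat Q .$$
An axis-parallel split is *feasible* if both children have $\hat P\ge\gamma$ and $\hat Q\ge\gamma$, where $\gamma$ is the minimum node fraction. LACForest has two steps.

- **Step I.** Recursively apply the feasible split of largest clipped gain, until no feasible split remains.
- **Step II.** Give the augmented label to the $\lfloor\hat\theta n_u\rfloor$ unlabeled instances with the highest leaf scores. Using these and the labeled data, split each leaf into nonempty children by the ordinary Gini impurity until all leaves are pure.

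We let every node examine all features. Ties between splits go to the smallest feature index and then follow a fixed rule, so all trees of the forest coincide. Ties between scores are resolved leaf by leaf, so at most one leaf is partly pseudo-labeled. Random feature subsets are discussed in Section 3.2.

Both assumptions below involve a small constant $c>0$.

**Assumption 1.** There is an unknown set $R$ of $s$ binary features such that, with $B=\{x: x_j=0\text{ for all }j\in R\}$:

1. $A(B)=1$ and $P(B)=\rho$;
2. under $P$, the features in $R$ are jointly independent of the others;
3. for every $j\notin R$ and every $H=\{x:x_j\le t\}$,
$$(A(H)-P(H))^2\le c\,P(H)(1-P(H)).$$

**Assumption 2.** The parameters satisfy
$$\theta\le c,\qquad 2\gamma\le\rho\le c\theta,\qquad 0\le\theta-\hat\theta\le c\theta,\qquad \ln(dn)\le c\,n\gamma\theta .$$

Predicting the augmented class exactly on $B$ has error at most $c\theta$, while never predicting it has error $\theta$. The condition $\rho\ge2\gamma$ ensures that the size constraint allows $B$ as a node. When $\gamma$ is of order $\theta$, the last condition holds once $n$ is of order $\theta^{-2}\ln(d/\theta)$.

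The behavior of LACForest will be governed by
$$\Delta=n^{-1/2}+(\theta-\hat\theta).$$

## 3 Lower Bound for LACForest

### 3.1 Effect of Clipping

**Definition 2.** The *unclipped gain* $\Gamma$ is defined as $\Gamma^+$, with $\Psi=U-U^2/\hat Q$ in place of $\Psi^+$. *Unclipped LACForest* uses $\Gamma$ in Step I and is otherwise unchanged.

Subscripts $1$ and $2$ will denote values on the two children.

**Lemma 1.** *Every feasible split satisfies*
$$\Gamma=(1-\hat\theta)^2\,\frac{\hat Q_1\hat Q_2}{\hat Q_1+\hat Q_2}\left(\frac{\hat P_1}{\hat Q_1}-\frac{\hat P_2}{\hat Q_2}\right)^2. \tag{1}$$
*If $U(C)\ge0$, then*
$$\Gamma^+=\Gamma-\sum_{i=1}^2\left((U_i)_-+\frac{(U_i)_-^2}{\hat Q_i}\right). \tag{2}$$

The gain in Eqn. (1) is quadratic in the signal, while the penalty in Eqn. (2) is linear in the estimation error. The penalty is most likely to arise when a child contains no augmented instance, since $U_i$ then has nonpositive mean. These are exactly the splits that find a conjunction.

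### 3.2 Construction of a Hard Distribution

Let $d=s+1$ and $K=\lceil\theta/\gamma\rceil$. An instance has a category in $\{0,1,\dots,s\}$ and a real feature $v\in[0,1]$. For $1\le j\le s$, the feature $x_j$ indicates category $j$, so $B$ is category $0$.

- Under $P$, category $0$ has probability $\rho$ and each other category has probability $(1-\rho)/s$. The feature $v$ is uniform and independent of the category.
- Under $A$, the category is $0$ and $v$ has density $1+\frac12\cos(2\pi Kv)$.

This distribution does not depend on the sample sizes or on $\hat\theta$.

**Theorem 1.** *For $\epsilon\in(0,1)$ and $s\ge3$, there is $\pi_{s,\epsilon}>0$, with $\pi_{s,\epsilon}\to1$ as $s\to\infty$, such that the following holds for all sufficiently small $c$, depending only on $s$ and $\epsilon$.*

*Under Assumption 2, the distribution above satisfies Assumption 1. If*
$$\Delta\ge\theta^2/c ,$$
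*then with probability at least $\pi_{s,\epsilon}$, the final LACForest classifier predicts the known class on a set of $A$-measure at least $1-\epsilon$. On the same event, this holds for every minimum node fraction $\gamma'\in[\gamma,c\gamma/\theta]$.*

The error is therefore at least $(1-\epsilon)\theta$, nearly that of ignoring the augmented class. With the exact proportion, the theorem applies up to $n=c^2\theta^{-4}$. If $\theta-\hat\theta\ge\theta^2/c$, it places no upper limit on $n$.

The proof is in Appendix A.3. Sampling noise leaves at least two categories with a surplus of labeled instances on every long interval of $v$. Removing either of them then has negative clipped gain. The tree cuts short intervals off $v$ instead, and these pieces are too small for category $0$ to be separated later.

We add three remarks on the scope of the theorem.

**Tuning the node size.** Take $\gamma=\theta^2$, $\hat\theta=\theta$ and $\ln(dn)/(c\theta^3)\le n\le c^2\theta^{-4}$. A single distribution then defeats every $\gamma'\in[\theta^2,c\theta]$. For smaller $\gamma'$, the error bound of Xu et al. [2025], of order $1/(\gamma'\sqrt n)$, is vacuous.

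**Other corrections.** The proof uses only that $\Psi^+=\Psi$ when $U\ge0$ and that $\Psi^+\ge0$ otherwise. It therefore applies to the absolute value and to every other non-negative correction of $\Psi$.

**Random feature subsets.** Suppose that each of $m$ trees draws $\tau$ features per node, and replace every feature by the same number of consecutive copies. Except with probability $3m(s+1)(n+n_u)e^{-\tau/(s+1)}$, every draw contains a copy of every feature, and the forest is the one analyzed here. With enough copies, the example thus covers the default choice $\tau=\lfloor\sqrt d\rfloor$.

## 4 Upper Bounds and Optimality

### 4.1 Guarantees with and without Clipping

We say that Step I *isolates* the augmented class if it grows a node $C^*\supseteq B$ whose augmented proportion $\theta/Q(C^*)$ is at least $1-\epsilon$.

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $s\ge1$, and let Assumptions 1 and 2 hold with $c$ sufficiently small, depending only on $s$ and $\epsilon$. Consider either*

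1. *LACForest, under the additional condition $\Delta\le c\theta^2$; or*
2. *unclipped LACForest.*

*With probability at least $1-\epsilon$, Step I isolates the augmented class. If moreover $n_u\ge dn\ln n_u$ and some feature has a continuous distribution under $Q$, then with probability at least $1-\epsilon$ the final classifier has error at most $\epsilon\theta$.*

Theorems 1 and 2 place the threshold of LACForest at $\Delta\asymp\theta^2$, with no logarithmic gap. The hard distribution has a continuous feature. Hence, with enough unlabeled data, the clipped and unclipped classifiers have errors at least $(1-\epsilon)\theta$ and at most $\epsilon\theta$ on the same problem. The proof is in Appendix A.4.

### 4.2 A Limit for All Count-Based Criteria

Call a splitting criterion *count-based* if it depends on the data only through the numbers of labeled and unlabeled instances in the two children. This includes the Gini and entropy criteria, with or without corrections.

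**Theorem 3.** *Let $\theta,\rho\le1/4$, $d\ge\max(3,\gamma^{-2})$ and*
$$n\le\frac{\ln d}{8\theta^2}.$$
*For every $n_u$ and every count-based criterion used in Step I, there is a distribution satisfying Assumption 1 with $s=2$ and $c=0$ for which the following holds. With probability at least $1-4d^{-1/8}$ over the data and a test instance $x\sim A$, every Step I node containing $x$ has augmented proportion exactly $\theta$.*

For $\gamma$ of order $\theta$ and $d\ge\gamma^{-2}$, Theorem 2 shows that the unclipped criterion isolates the augmented class from $O(\theta^{-2}\ln d)$ labeled examples. By Theorem 3, another count-based criterion can improve only the constant. The proof is in Appendix A.5.

### 4.3 Related Works

The closest earlier work is that of Wilton et al. [2022] on positive-unlabeled forests. Up to a constant factor, their unbiased and non-negative quadratic-loss impurities are $\Psi$ and $\Psi^+$, so the unclipped criterion is theirs. They view clipping as a regularizer, and report that the unclipped criterion overfits in deep trees. Our upper bound keeps the size constraints of LACForest, which control this overfitting. Eqn. (1) shows that the unclipped tree does not depend on $\hat\theta$. Sakai et al. [2021] used a similar invariance of the squared loss in representation learning.

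Kiryo et al. [2017] show that the bias of clipping is exponentially small when the clipped quantity has mean bounded away from zero. That condition fails in a child without augmented instances. We are not aware of an earlier separation between the sample sizes needed by clipped and unclipped tree criteria.

The quadratic dependence of the Gini gain on the minority proportion goes back to Kearns and Mansour [1999]. Wager and Walther [2015] study concentration over data-dependent nodes, and Cattaneo et al. [2025] derive lower bounds from unbalanced splits. Tan et al. [2024] prove lower bounds for supervised greedy trees by showing that a query path avoids the relevant features. The proof of Theorem 3 combines this idea with a change of measure.

## 5 Conclusion

For a rare augmented class described by a short conjunction, with weak remaining features, the requirement $n^{-1/2}\lesssim\theta^2$ suggested by the analysis of Xu et al. [2025] is necessary for LACForest in the worst case. Removing the clipping improves the exponent of $1/\theta$ from four to two, and no count-based criterion goes further in high dimension.

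Our constants are not optimized, and the results make no claim about the moderate proportions used in the experiments of Xu et al. [2025]. It remains open how much averaging over trees with different partitions can help.

## A Detailed Proofs

### A.1 Proof of Lemma 1

Since $U$ and $\hat Q$ are additive,
$$\Gamma=\frac{U_1^2}{\hat Q_1}+\frac{U_2^2}{\hat Q_2}-\frac{(U_1+U_2)^2}{\hat Q_1+\hat Q_2}=\frac{\hat Q_1\hat Q_2}{\hat Q_1+\hat Q_2}\left(\frac{U_1}{\hat Q_1}-\frac{U_2}{\hat Q_2}\right)^2 .$$
Substituting the definition of $U$ gives Eqn. (1). Every node satisfies $\Psi^+-\Psi=U_-+U_-^2/\hat Q$. This vanishes at $C$ when $U(C)\ge0$, which gives Eqn. (2). ∎

### A.2 Concentration of the Unclipped Gain

In Appendices A.2–A.4, $s$ and $\epsilon$ are fixed and Assumption 2 holds. The notation $o(\cdot)$ refers to $c\to0$, uniformly in all other parameters, and $O(\cdot)$ hides absolute constants. Note that $n\to\infty$ as $c\to0$.

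We use the relative Vapnik–Chervonenkis inequalities [Boucheron et al., 2005, Theorem 5.1]. Let $\hat\mu$ be the empirical measure of $N$ independent draws from $\mu$. Suppose that a class of sets picks out at most $\mathsf S$ subsets of any $2N$ points. Then, with probability at least $1-2\delta$, every set in the class satisfies
$$|\hat\mu-\mu|\le2\sqrt{\max(\mu,\hat\mu)\ln(4\mathsf S/\delta)/N},$$
and hence
$$\big|\sqrt{\hat\mu}-\sqrt\mu\big|\le2\sqrt{\ln(4\mathsf S/\delta)/N}. \tag{3}$$
We always take $\delta=1/n$.

Let the *population gain* $\Gamma^*$ be the right-hand side of Eqn. (1) with $P,Q,\theta$ in place of $\hat P,\hat Q,\hat\theta$. Since $P_1Q_2-P_2Q_1=\theta(P_1A_2-P_2A_1)$, we have
$$\Gamma^*=\frac{\theta^2(1-\theta)^2(P_1A_2-P_2A_1)^2}{Q_1Q_2(Q_1+Q_2)} . \tag{4}$$
Call a box *simple* if it constrains at most one feature outside $R$.

**Lemma 2.** *There are $\zeta=o(\sqrt{\gamma\theta})$ and an event $\mathcal E$ of probability $1-o(1)$ on which:*

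*(a) every simple box has $|\sqrt{\hat P}-\sqrt P|\le\zeta$ and $|\sqrt{\hat Q}-\sqrt Q|\le\zeta$;*

*(b) every simple box has $U=\theta A-(\theta-\hat\theta)P+O(\zeta\sqrt Q+\zeta^2)$;*

*(c) every feasible split into simple boxes has $\sqrt\Gamma=(1+o(1))\sqrt{\Gamma^*}+O(\zeta)$.*

*Proof.* Simple boxes have $\mathsf S\le3^sd(2N+1)^2$. Since $n_u\ge n$, Eqn. (3) gives (a) with
$$\zeta^2=O\big((s+\ln(dn))/n\big)=O(sc\,\gamma\theta).$$
As $P\le2Q$, part (a) bounds both $|\hat P-P|$ and $|\hat Q-Q|$ by $O(\zeta\sqrt Q+\zeta^2)$. This gives (b).

For (c), let $q=\min(Q_1,Q_2)$. Feasibility and (a) give $q\ge\gamma/2$, so $\xi=\zeta/\sqrt q=o(1)$. Then
$$\hat Q_i=(1+O(\xi))Q_i,\qquad \hat P_i/\hat Q_i=P_i/Q_i+O(\xi),\qquad P_i/Q_i\le2 .$$
The factor $\sqrt{Q_1Q_2/(Q_1+Q_2)}$ is at most $\sqrt q$, and its empirical version differs from it by a factor $1+O(\xi)$. By Eqn. (1),
$$\frac{\sqrt\Gamma}{1-\hat\theta}=\frac{\sqrt{\Gamma^*}}{1-\theta}+O(\xi\sqrt q),$$
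which proves (c). ∎

By (a), any true or empirical mass of a simple box that is at least $\gamma$ agrees with its counterpart up to a factor $1+o(1)$. We use this without further comment.

### A.3 Proof of Theorem 1

For an interval $I\subseteq[0,1]$, write $A(I)=A(v\in I)$. Let
$$F(t)=A([0,t])-t=\frac{\sin(2\pi Kt)}{4\pi K}.$$
We have $|F(t)|\le\min(t,1-t)/2\le t(1-t)$ and $|F(t)|\le1/K\le c$. This verifies the third part of Assumption 1, and the first two hold by construction. We also have
$$\frac{2}{c}\le K\le\frac{2\theta}{\gamma},\qquad \frac{|I|}2\le A(I)\le\frac{3|I|}2,\qquad \big|A(I)-|I|\big|\le\frac1{2\pi K}. \tag{5}$$

Let $\ell=\epsilon/2$, and let $D_j(I)$ be the set of instances in category $j$ with $v\in I$. Call a category $j\ge1$ *oversampled* if
$$\hat Q(D_j(I))-(1-\theta)\hat P(D_j(I))\le-\frac{\ell}{\sqrt{sn}}$$
for every interval $I=(a,b]$ of length at least $\ell$.

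**Lemma 3.** *For $s\ge3$, at least two categories are oversampled with probability at least $p_s-o(1)$. Here $p_s\in(0,1)$ depends only on $s$ and $\epsilon$, and $p_s\to1$ as $s\to\infty$.*

*Proof.* By compactness, it suffices to consider a sequence of parameters with $c\to0$ and $n/n_u\to\lambda\in[0,1]$. Define
$$Y_j(t)=\sqrt{sn}\,\big(\hat Q-(1-\theta)\hat P\big)\big(D_j([0,t])\big).$$
These processes have mean zero, since $Q=(1-\theta)P$ outside $B$.

For each sample, lay categories $1,\dots,s$ side by side in $[0,1]$, with lengths equal to their probabilities, and put category $0$ in the remainder. Then $Y_j$ is a linear combination of increments of two independent uniform empirical processes. The endpoints of these increments tend uniformly to $(j-1)/s$ and $(j-1+t)/s$. By Donsker's theorem, each empirical process converges to a Brownian bridge. Hence $(Y_j)_{j\le s}$ converges in distribution, in the uniform norm, to
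$$\sqrt{1+\lambda}\,\big(W_j(t)-t\bar W\big)_{j\le s},\qquad \bar W=\frac1s\sum_{j=1}^sW_j(1),$$
where the $W_j$ are independent standard Brownian motions.

The events $O_j=\{\sup_t|W_j(t)+4t|<\ell\}$ are independent. They have the same positive probability, because Wiener measure has full support. Let $p_s$ be the probability that $|\bar W|<1$ and at least two of them occur. Then $p_s<1$. Also $p_s>0$, because $W_3(1)$ is Gaussian and independent of the other motions. Finally $p_s\to1$, because $\bar W$ has variance $1/s$ and $\Pr[O_j]$ does not depend on $s$.

On $O_j\cap\{|\bar W|<1\}$, the increment of $W_j(t)-t\bar W$ over an interval with $|I|\ge\ell$ is less than
$$-4|I|+2\ell+|I|\le-\ell .$$
The maximum of these increments is thus less than $-\ell$. This is an open condition in the uniform norm, so the portmanteau theorem completes the proof. ∎

Set $\pi_{s,\epsilon}=p_s^2$. For small $c$, with probability at least $\pi_{s,\epsilon}$, the event $\mathcal E$ holds and two categories are oversampled. The rest of the proof is deterministic on this event. Fix any $\gamma'\in[\gamma,c\gamma/\theta]$.

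On the support of $Q$, a node that meets category $0$ has the form
$$C(J,I)=\bigcup_{j\in\{0\}\cup J}D_j(I),\qquad J\subseteq\{1,\dots,s\}.$$

**Lemma 4.** *Suppose that $J$ contains two oversampled categories and $|I|\ge\ell$. Then Step I splits $C(J,I)$. The split either removes a category that is not oversampled, or cuts $I$ with one side shorter than $100/K$.*

*Proof.* Let $w=(1-\theta)P(C(J,[0,1]))\in[1/s,1]$ and $\sigma=\theta/\sqrt{wK}$. By Eqn. (5), $\zeta=o(\theta/\sqrt K)$, and so $\zeta=o(\sigma)$. Lemma 2(b) gives
$$U(C(J,I'))\ge\big(\tfrac12-o(1)\big)\theta|I'|>0\qquad\text{whenever }|I'|\ge1/K. \tag{6}$$
In particular the parent has $U>0$. Since $\Psi^+\ge\Psi$, all its splits satisfy $\Gamma^+\le\Gamma$.

Every interval $I'$ has $Q(C(J,I'))=(1+o(1))w|I'|$. By Eqn. (4), a cut of $I$ into $I_1$ and $I_2$ has
$$\Gamma^*=(1+o(1))\,\frac{\theta^2}{w}\,\frac{|I_1||I_2|}{|I|}\left(\frac{A(I_1)}{|I_1|}-\frac{A(I_2)}{|I_2|}\right)^2. \tag{7}$$

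*A short cut has positive gain.* Within each period, $F$ takes both values $\pm1/(4\pi K)$. We can therefore choose an initial segment $I_1$ of $I$ with
$$1/K\le|I_1|\le2/K,\qquad \big|A(I_1)-|I_1|\big|\ge1/(4\pi K).$$
Both children have $P$-mass and $Q$-mass at least $1/(sK)\ge\gamma'/(2sc)$, so the cut is feasible. By Eqn. (6), it has $\Gamma^+=\Gamma$.

The ratio $A(I_1)/|I_1|$ differs from $1$ by at least $1/(8\pi)$, while $A(I_2)/|I_2|=1+o(1)$ by Eqn. (5). Eqn. (7) and Lemma 2(c) give
$$\sqrt{\Gamma^+}\ge\Big(\frac1{8\pi}-o(1)\Big)\sigma. \tag{8}$$

*Long cuts have smaller gain.* Suppose that the shorter side of a feasible cut has length $h\ge100/K$. By Eqn. (5), the two ratios in Eqn. (7) differ by at most $1/(\pi Kh)$. Since $|I_1||I_2|/|I|\le h$,
$$\sqrt\Gamma\le\Big(\frac1{10\pi}+o(1)\Big)\sigma .$$
As $\Gamma^+\le\Gamma$, this cut loses to the one in Eqn. (8).

*Removing an oversampled category has negative gain.* Let $C_1=D_j(I)$ with $j$ oversampled, and let $C_2=C(J\setminus\{j\},I)$. Since $\hat P_1\ge\ell/(2s)$,
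$$U_1\le-\frac{\ell}{\sqrt{sn}}-(\theta-\hat\theta)\frac{\ell}{2s}\le-\frac{\ell\Delta}{2s}\le-\frac{\ell\theta^2}{2sc}.$$
The other child retains a category $j'\ge1$, so $\hat Q_2\ge\ell/(2s)$. We have $U_2>0$ because the parent has $U>0$, and $U_2\le2\theta$ by Lemma 2(b). Using $\Psi^+(C_1)\ge0$, we obtain
$$\Gamma^+\le\Psi(C(J,I))-\Psi(C_2)\le U_1+\frac{U_2^2}{\hat Q_2}\le\Big(\frac{8s}{\ell}-\frac{\ell}{2sc}\Big)\theta^2<0$$
for small $c$. ∎

**Proof of Theorem 1.** Start at the root. After a category is removed, follow the child containing category $0$. After a cut of $v$, follow the longer side. By Lemma 4, this path keeps both oversampled categories and continues until its interval $I^*$ is shorter than $\ell$. Every augmented instance with $v\notin I^*$ lies in a side node $C(J,I)$ with $|I|<100/K$.

In such a side node, $P(D_0(I))\le100\rho/K\le100c\gamma$. Lemma 2(a) then gives $\hat P(D_0(I))<\gamma\le\gamma'$. So every leaf of its subtree that meets category $0$ has the form $L=C(J',I')$ with $J'\ne\emptyset$. Since $\hat Q(L)\ge\gamma$, we have $\hat Q(L)=(1+o(1))Q(L)\ge(1-o(1))|I'|/s$. Therefore
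$$A(L)\le\tfrac32|I'|\le\min\{2s\,\hat Q(L),\ 150/K\}.$$

The fully pseudo-labeled leaves have total $\hat Q$-mass at most $\theta$, and at most one leaf is partly pseudo-labeled. The leaves containing any pseudo-label thus have total $A$-mass at most
$$\tfrac32\ell+2s\theta+150/K\le\epsilon .$$
Every other leaf contains labeled instances and no pseudo-label. Step II does not split it, and predicts the known class there. ∎

### A.4 Proof of Theorem 2

Let $\alpha$ be a sufficiently small absolute multiple of $\epsilon$. For a subcube on the features in $R$ that is disjoint from $B$, the variable $\hat Q-(1-\theta)\hat P$ has mean zero and variance at most $1/(2n)$. By Chebyshev's inequality, with probability at least $1-\epsilon/2$, all such subcubes satisfy
$$U\ge-\sqrt{3^s/\epsilon}\;\Delta. \tag{9}$$
We work on this event, on $\mathcal E$, and on two further events of probability $1-o(1)$ introduced below.

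**Isolation.** Let $C\supseteq B$ be a node obtained by splits on $R$ only. Let $k=(1-\theta)P(C)$, so that $Q(C)=k+\theta$. Suppose that $k\ge\alpha\theta$. We show that $C$ is split on a feature in $R$.

Since $\rho=o(\theta)$, we have $Q(C\setminus B)\ge k/2$. So for some $j\in R$, the set $C_1=C\cap\{x_j=1\}$ has $Q_1\ge k/(2s)$. This split is feasible, because $P_1\ge Q_1\ge2\gamma$ and the other child contains $B$. By Eqn. (4) and $k/(k+\theta)\ge\alpha/2$,
$$\Gamma^*\ge\frac{\theta^2Q_1}{(k+\theta)^2}\ge\frac{\alpha^2}{8s}\cdot\frac{\theta^2}{k}.$$

Now consider a feasible split by a half-space $H$ on a feature outside $R$, and let $p=P(H)$. Its children have known-class masses $kp$ and $k(1-p)$. Eqn. (4) and Assumption 1 give
$$\Gamma^*\le\frac{\theta^2k^2(A(H)-p)^2}{k^3\,p(1-p)}\le c\,\frac{\theta^2}{k}.$$

Since $\zeta=o(\theta)$ and $k\le1$, Lemma 2(c) shows that the unclipped gain of the first split exceeds that of every split outside $R$ by at least $\alpha^2\theta^2/(16s)$. This settles the unclipped case.

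In the clipped case, Lemma 2(b) gives $U(C)>0$ and $U(C\setminus C_1)>0$. Eqn. (9) and $\Delta\le c\theta^2$ give $(U_1)_-=o(\theta^2)$, and we have $\hat Q_1\ge\alpha\theta/(4s)$. By Eqn. (2), clipping lowers the gain of the first split by $o(\theta^2)$ and raises no other gain. A feature in $R$ is again selected.

After at most $s$ splits, we reach a node $C^*\supseteq B$ with $(1-\theta)P(C^*)<\alpha\theta$. This proves isolation. We now assume the two additional conditions of the theorem.

**Pseudo-labels.** Unions of leaves of trees with at most $1/\gamma+1$ leaves have $\mathsf S\le(8d(2N+1))^{1/\gamma+1}$, by counting tree shapes, splits and subsets of leaves. By Eqn. (3), with probability $1-o(1)$ all these sets satisfy
$$|\sqrt{\hat P}-\sqrt P|\le\zeta_1,\qquad|\sqrt{\hat Q}-\sqrt Q|\le\zeta_1,\qquad \zeta_1^2=O\Big(\frac{\ln(dn)}{\gamma n}\Big)=o(\theta). \tag{10}$$

Call a Step I leaf *high* if its score is at least $1/2$. Lemma 2(a) gives
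$$\hat P(C^*)\le2\alpha\theta,\qquad(1-\alpha)\theta\le\hat Q(C^*)\le(1+2\alpha)\theta .$$
A leaf that is not high has $\hat Q\le2\hat P$. The high leaves inside $C^*$ therefore have $\hat Q$-mass at least $(1-5\alpha)\theta$.

Let $V$ be the union of the high leaves outside $C^*$. Then $(1-\theta)\hat P(V)\le\hat Q(V)/2$ and $Q(V)=(1-\theta)P(V)$. Eqn. (10) gives
$$\sqrt{\hat Q(V)}\le\sqrt{\hat Q(V)/2}+2\zeta_1 ,$$
so $\hat Q(V)=o(\theta)$.

The pseudo-labeled instances have total $\hat Q$-mass between $(1-\alpha)\theta$ and $\theta$. Either they all lie in high leaves, or they fill all high leaves. In both cases, those outside $C^*$ have mass at most $5\alpha\theta$. It follows that the unlabeled instances of $C^*$ without a pseudo-label have mass at most $8\alpha\theta$.

**Errors on the known class.** Such errors occur only inside $C^*$ or in Step I leaves containing a pseudo-label. The node $C^*$ contributes at most $\alpha\theta$. By Eqn. (10), the fully pseudo-labeled leaves outside $C^*$ contribute at most $6\alpha\theta$.

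It remains to consider a partly pseudo-labeled leaf $L$ outside $C^*$. Cut it at the median of the continuous feature under $Q(\cdot\mid L)$. Both halves have $P$-mass and $Q$-mass at least $Q(L)/2$. This split is infeasible because $L$ is a leaf, so Eqn. (10) gives
$$Q(L)\le2(\sqrt\gamma+\zeta_1)^2=o(\theta).$$

**Errors on the augmented class.** All training instances are distinct almost surely, so the final leaves are pure. Let $V'$ be the union of the final leaves inside $C^*$ that predict the known class. Each of them contains a labeled instance and no pseudo-label. Thus $V'$ is a union of at most $N_0=\lceil2\alpha\theta n\rceil$ boxes, and $\hat Q(V')\le8\alpha\theta$.

Unions of $N_0$ boxes have $\ln\mathsf S\le2dN_0\ln(2n_u+1)$ on $2n_u$ points. By Eqn. (3) and $n_u\ge dn\ln n_u$, with probability $1-o(1)$,
$$Q(V')\le2\hat Q(V')+O\Big(\frac{dN_0\ln n_u}{n_u}\Big)=O(\alpha\theta).$$

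The total error is $O(\alpha\theta)$, which is at most $\epsilon\theta$ by the choice of $\alpha$. The total failure probability is at most $\epsilon/2+o(1)\le\epsilon$. ∎

### A.5 Proof of Theorem 3

Choose an ordered pair $(i,j)$ of distinct features uniformly at random, and let $R=\{i,j\}$. Under $A$, let $(x_i,x_j)=(0,0)$. Under $P$, let this pair equal $(0,0)$ with probability $\rho$, and each of $(1,0)$ and $(0,1)$ with probability $b'=(1-\rho)/2$. In both classes, the other features are independent Bernoulli variables with mean $b=(1-\theta)b'\in[1/4,1/2]$. Assumption 1 holds with $c=0$.

Let $E_i$ be the event that the path of $x$ uses feature $i$ when Step I is run with feature $j$ deleted. Define $E_j$ symmetrically. Suppose that the actual path uses a feature in $R$, and that the first one is $i$. Deleting $j$ changes none of the choices up to that point, so $E_i$ occurs. It therefore suffices to bound $\Pr[E_i]+\Pr[E_j]$.

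Fix $j$ and delete that feature. Consider the reference law under which all remaining entries of the two samples and of $x$ are independent Bernoulli variables with mean $b$. Under this law, $i$ is independent of the data. A path has at most $1/\gamma$ splits, so $E_i$ has reference probability at most $1/(\gamma(d-1))$.

The actual law differs from the reference law only in feature $i$. Its labeled entries have mean $b'$ and its test entry is $0$, while its unlabeled entries still have mean $b$. The likelihood ratio thus has second moment
$$\frac1{1-b}\left(1+\frac{(b'-b)^2}{b(1-b)}\right)^n\le2e^{2n\theta^2}.$$
By the Cauchy–Schwarz inequality,
$$\Pr[E_i]+\Pr[E_j]\le2\sqrt{\frac{2e^{2n\theta^2}}{\gamma(d-1)}}\le\frac{4e^{n\theta^2}}{\sqrt{\gamma d}}\le4d^{-1/8}.$$

Hence, for some fixed pair $(i,j)$, the path of $x$ avoids $R$ with probability at least $1-4d^{-1/8}$. The features outside $R$ have the same joint law in both classes, so every node on such a path has augmented proportion exactly $\theta$. ∎
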